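\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}

\newcommand{\B}{\bar{\mathbf B}}
\newcommand{\E}{\mathcal E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\epi}{epi}

\title{Uniform tangent sets with weakly null errors\\ and Lagrange multiplier rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The characterization of uniform tangent sets and the Lagrange multiplier rule in \cite{BRV} require approximation in norm. We determine exactly which classes of errors that are not small in norm can be admitted in both results, and we find the optimal constant in the underlying estimate.
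\end{abstract}

\section{Introduction}

Krastanov and Ribarska \cite{KR17} introduced uniform tangent sets as a tool for infinite-dimensional optimal control. Bivas, Ribarska and Valkov \cite[Theorem 2.3]{BRV} proved that it is enough to check uniform tangency along one sequence of step sizes at each nearby point. They also obtained a multiplier rule for such sets \cite[Theorem 3.4]{BRV}. This approach was developed into the theory of tangential transversality in \cite{BKR1,BKR2,AKR}. The tangent vectors in these works are approximated in norm by difference quotients.

For a single vector, the theorem of \cite{BRV} goes back to Treiman \cite{Tr}, who showed that the Clarke tangent cone contains the lower limit of the Bouligand cones. Weak limits of difference quotients may be used in this inclusion if the space is reflexive (Borwein and Strojwas \cite{BS}). Jourani and Zakaryan \cite{JZ} proved bornological versions under a trustworthiness assumption, which holds in Asplund spaces and in spaces with a suitably smooth norm; for $L^1$ such a norm is constructed in \cite{BF}. Some of these results also allow convex hulls, which we do not consider. For weak limits of sequences they give sufficient conditions only.

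In Section 2 we assign an index $\kappa(\E)\in[0,1]$, defined in terms of the dual ball, to each class $\E$ of weakly null sequences in an arbitrary Banach space. We prove that errors of size $N$ from $\E$ cost at most $\kappa(\E)N$ in the rate of approximation, and that this constant is optimal. Thus the theorem of \cite{BRV}, which is the case $\E=\{0\}$, admits errors from $\E$ if and only if $\kappa(\E)=0$. The examples proving necessity lie in the given space if it is separable, and in a larger space otherwise. The index vanishes in every Banach space for errors from multiples of a fixed weakly compact set. It vanishes for all weakly null errors in many spaces, some of which are not trustworthy. For all weakly null errors in $C[0,1]$ it equals one.

Section 3 gives a multiplier rule that admits the same errors and requires uniformity only of the relative motion of the two sets involved. It contains the rule of \cite{BRV}, and the condition $\kappa(\E)=0$ is again necessary. The rule in \cite{BKR1} that assumes subtransversality has a hypothesis of a different kind and is not claimed as a special case.

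\section{Uniform tangent sets}

In what follows $X$ is a real Banach space. Closed unit balls are denoted by $\B$, and by $\B^*$ in dual spaces. Dual spaces carry the weak$^*$ topology. For $C\subset X^*$ we put $\sigma_C(u):=\sup_{a\in C}\pair au$. We first recall two notions from \cite{KR17}.

\begin{definition}
Let $S\subset X$ be closed and $x_0\in S$. A bounded set $D$ is a uniform tangent set to $S$ at $x_0$ if for every $\varepsilon>0$ there is $\delta>0$ such that, whenever $v\in D$ and $x\in S\cap(x_0+\delta\B)$, the relation
\begin{equation}\label{tan}
S\cap(x+t(v+\varepsilon\B))\ne\emptyset
\end{equation}
holds for all sufficiently small $t>0$. If \eqref{tan} is required only along some sequence $t_m\to0^+$, depending on $x$ and $v$, then $D$ is a sequence uniform tangent set.
\end{definition}

\begin{definition}
An error class is a nonempty family $\E$ of weakly null sequences in $X$ that is stable under passing to subsequences and under multiplication by nonnegative numbers. A vector $v$ is an $(\varepsilon,N)$-tangent to $S$ at $x\in S$ if there are $t_m\to0^+$ and $(e_m)\in\E$ such that
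$$\|e_m\|\le N\quad\mbox{and}\quad S\cap(x+t_m(v+e_m+\varepsilon\B))\ne\emptyset\quad\mbox{for all }m.$$
A bounded set $D$ is an $\E$-uniform tangent set to $S$ at $x_0$ if for every $\varepsilon>0$ there are $\delta>0$ and $N<\infty$ such that every $v\in D$ is an $(\varepsilon,N)$-tangent to $S$ at every point of $S\cap(x_0+\delta\B)$.
\end{definition}

Errors that are not weakly null can never be admitted. If $\pair a{e_m}\ge1$ for all $m$ and $\pair av=-1$, then $v$ satisfies the intersection condition at every point of the half-space $\{a\ge0\}$, although it points out of it.

The index will be defined by means of minimal uscos. Let $Z$ be a nonempty completely metrizable space. A map $M$ from $Z$ to the subsets of a compact set in $X^*$ is an \emph{usco} if it has nonempty values and closed graph. It is then upper semicontinuous. We use the following standard facts (see \cite[Chapter 3]{Fa} and \cite[Section 7]{Ph}).
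\begin{itemize}
\item[(U1)] Every usco contains one that is minimal with respect to inclusion of graphs.
\item[(U2)] An usco $M$ is minimal if and only if, for all open sets $V$ and $O$ with $M(V)\cap O\ne\emptyset$, there is a nonempty open $V'\subset V$ with $M(V')\subset O$. Hence minimality is preserved by composition with continuous maps and by restriction to open or dense sets.
\item[(U3)] Let $M$ be minimal. If $X$ is separable, $M$ is single-valued on a dense $G_\delta$ set. If $X$ is Asplund, every point of some dense $G_\delta$ set has neighbourhoods $V$ for which the norm diameter of $M(V)$ is arbitrarily small.
\end{itemize}

\begin{definition}
For a minimal usco $M$ and $\zeta\in Z$ put
$$\osc(M,\zeta):=\sup_{(e_m)\in\E,\ \|e_m\|\le1}\ \inf_V\ \limsup_{m\to\infty}\sigma_{M(V)}(e_m),$$
where $V$ runs over the open neighbourhoods of $\zeta$. The index of $\E$ is
$$\kappa(\E):=\sup_M\ \inf_{\zeta\in Z}\osc(M,\zeta),$$
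the supremum being over all $Z$ and all minimal uscos $M$ from $Z$ to $\B^*$. We call $\E$ strongly negligible if every such $M$ has a point with $\osc(M,\zeta)=0$.
\end{definition}

By (U2), restricting $M$ to an open set or to a dense $G_\delta$ set does not change $\osc$ at the points of that set. If $X$ is a subspace of $\hat X$, then $\E$ is also an error class in $\hat X$. Restricting functionals to $X$ shows that its index does not increase. Lemma \ref{sep} gives a simpler formula for the index in separable spaces.

We can now state our main result. The equivalence of (i)--(iii) in it is \cite[Theorem 2.3]{BRV}.

\begin{thm}\label{main}
Let $\E$ be an error class in $X$ and $\kappa:=\kappa(\E)$.
\begin{enumerate}[(a)]
\item Let $S\subset X$ be closed, $x\in S$, $t>0$ and $\varepsilon,N\in[0,\infty)$. If $v$ is an $(\varepsilon,N)$-tangent to $S$ at every point of $S\cap(x+2t\|v\|\B)$, then
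$$\dist(x+tv,S)\le(\varepsilon+\kappa N)\,t .$$
\item Let $\kappa=0$. For a closed set $S$, a point $x_0\in S$ and a bounded set $D$ the following are equivalent:
\begin{enumerate}[(i)]
\item $D$ is a uniform tangent set to $S$ at $x_0$;
\item $D$ is a sequence uniform tangent set to $S$ at $x_0$;
\item for every $\varepsilon>0$ there are $\delta,\lambda>0$ such that \eqref{tan} holds for all $v\in D$, $x\in S\cap(x_0+\delta\B)$ and $t\in[0,\lambda]$;
\item $D$ is an $\E$-uniform tangent set to $S$ at $x_0$.
\end{enumerate}
If $\E$ is strongly negligible, the bound $N$ may be omitted in (iv).
\item Let $0<c<\kappa$. There are a Banach space $\hat X\supset X$, a closed set $S\subset\hat X$ containing $0$, a vector $v\in X$ and a sublinear $1$-Lipschitz function $\varphi$ on $\hat X$ with the following properties. The set $\{v\}$ is an $\E$-uniform tangent set to $S$ at $0$, with $N=1$ for every $\varepsilon$, while $\varphi\ge0$ on $S$ and $\varphi(v)\le-c$. In particular,
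$$\dist(tv,S)\ge ct\quad\mbox{for all }t>0.$$
If $X$ is separable, one can take $\hat X=X$.
\end{enumerate}
\end{thm}

Part (c) shows that $\kappa$ is the best constant in (a) and that $\kappa=0$ is necessary in (b).

The proof in \cite{BRV} concatenates small steps, and errors of size $N$ would accumulate in that process. We use the following variational lemma instead. Its first step is the category argument of Deville, Godefroy and Zizler \cite{DGZ}, applied to convex perturbations. Passing to a minimal usco inside a subdifferential is a classical device in the theory of weak Asplund spaces \cite{Fa}.

\begin{lem}\label{var}
Let $A\subset X$ be nonempty, closed and bounded, and let $C\subset X^*$ be convex and compact. Let $p$ be a continuous convex function on $X$ whose subgradients all lie in $C$, and let $\mu,\gamma>0$. Then there are a nonempty completely metrizable space $Z$, a minimal usco $M$ from $Z$ to $C+\mu\B^*$ and a map $z:Z\to A$ such that for every $\zeta\in Z$:
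\begin{enumerate}[(i)]
\item $p(z(\zeta))\le\inf_Ap+\gamma$;
\item for every neighbourhood $V$ of $\zeta$ there is $r>0$ with
$$\sigma_{M(V)}(y-z(\zeta))\ge0\quad\mbox{for all }y\in A\cap(z(\zeta)+r\B).$$
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: construction.} Put $C':=C+\mu\B^*$ and $R:=1+\sup_{y\in A}\|y\|$. Let $\Q$ consist of the convex functions $q:X\to\R$ with $q(x)-q(y)\le\sigma_{C'}(x-y)$ for all $x,y$. They have a common Lipschitz constant $L>0$, and their subgradients lie in $C'$. The set $\Q$ contains $p$ and is complete for the norm
$$|q|_\star:=\sup_{x\in X}\frac{|q(x)|}{1+\|x\|}.$$
Write $\nu(q):=\inf_Aq$ and $A(q,\alpha):=\{y\in A:q(y)\le\nu(q)+\alpha\}$. Then
\begin{equation}\label{level}
A(q',\alpha/2)\subset A(q,\alpha)\quad\mbox{if }|q'-q|_\star\le\alpha/(4R).
\end{equation}
Hence $\Q_0:=\{q\in\Q:\inf_{\alpha>0}\diam A(q,\alpha)=0\}$ is a $G_\delta$ set. Every $q\in\Q_0$ has a unique minimizer $z(q)$ on $A$, and $z$ is continuous by \eqref{level}.

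The set $\Q_0$ is dense in $\Q$. Indeed, let $q\in\Q$, $\theta\in(0,1)$ and $q':=(1-\theta)q+\theta p$. Ekeland's principle \cite{Ek} gives $y\in A$ that minimizes $q'+\frac{\theta\mu}2\|\cdot-y\|$ on $A$. The function $q'+\theta\mu\|\cdot-y\|$ belongs to $\Q_0$, and its distance from $q$ is at most $\theta(|p-q|_\star+\mu R)$.

Put $Z:=\{q\in\Q_0:|q-p|_\star<\gamma/(2R)\}$. Then (i) holds. The map $q\mapsto\partial q(z(q))\subset C'$ has nonempty values. Its graph is closed, as one sees by passing to the limit in the subgradient inequality. Let $M$ be a minimal usco on $Z$ contained in it.

\emph{Step 2: proof of (ii).} Fix $q\in Z$ and a neighbourhood $V$ of $q$. Choose $\rho>0$ such that $V$ contains every $q'\in\Q_0$ with $|q'-q|_\star<\rho$. Let $\|u\|\le r:=\rho/(2L)$ and $\sigma:=\sigma_{M(V)}(u)$. We claim that
\begin{equation}\label{shift}
\nu(q)\le\nu(q(\cdot-u))+\sigma .
\end{equation}
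Fix $\alpha\in(0,1)$ and define
$$q_s(x):=\frac1\alpha\int_0^\alpha q(x+(\theta-s)u)\,d\theta,\qquad s\in[0,1].$$
Then $q_s\in\Q$ and $|q_s-q|_\star\le\rho/2$. The derivative of $t\mapsto q_s(x+tu)$ is Lipschitz with constant $H:=2L\|u\|/\alpha$. Therefore
$$q_s(x+tu)\le2q_s(x)-q_s(x-tu)+Ht^2 .$$
Let $0<t\le s\le1$. By the density of $\Q_0$ there are $q^n\in V$ tending to $q_s$, uniformly on bounded sets. Put $z_n:=z(q^n)$. Any element of $M(q^n)$ is a subgradient of $q^n$ at $z_n$, so $q^n(z_n)-q^n(z_n-tu)\le t\sigma$. As $n\to\infty$,
\begin{align*}
\nu(q_{s-t})\le q_s(z_n+tu)&\le2q^n(z_n)-q^n(z_n-tu)+Ht^2+o(1)\\
&\le\nu(q^n)+t\sigma+Ht^2+o(1).
\end{align*}
Thus $\nu(q_{s-t})\le\nu(q_s)+t\sigma+Ht^2$. Take $t=1/k$ and sum over $s=1/k,\dots,1$ to obtain $\nu(q_0)\le\nu(q_1)+\sigma+H/k$. Let $k\to\infty$ and then $\alpha\to0$. Since $q_0\to q$ and $q_1\to q(\cdot-u)$ uniformly, \eqref{shift} follows.

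If $z(q)+u\in A$, then $\nu(q(\cdot-u))\le q(z(q))=\nu(q)$, and \eqref{shift} gives $\sigma\ge0$.
\end{proof}

\begin{lem}\label{sep}
If $X$ is separable, then
$$\kappa(\E)=\sup_G\ \inf_{a\in G}\osc(\mathrm{id}_G,a),$$
where $G$ runs over the nonempty $G_\delta$ subsets of $\B^*$.
\end{lem}

\begin{proof}
The ball $\B^*$ is compact and metrizable, so each $\mathrm{id}_G$ is admissible in the definition of $\kappa(\E)$. Conversely, let $M$ be a minimal usco from $Z$ to $\B^*$ with $\osc(M,\cdot)\ge c>0$. By (U3) we may assume that $M$ is a single-valued continuous map.

Fix a complete metric on $Z$. Adding countably many points in each of countably many steps, we obtain a nonempty countable set $Z_0$ such that $M(V\cap Z_0)$ is dense in $M(V)$ for every open ball $V$ with centre in $Z_0$ and rational radius. These balls contain a neighbourhood base of each point of $\overline{Z_0}$. Hence restriction to $\overline{Z_0}$ preserves $\osc$, and we may assume that $Z$ is separable. After removing the boundaries of the members of a countable base, $Z$ is also zero-dimensional.

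Let $\theta>0$, and take $u\in X$, $u^*\in X^*$ of norm one with $\pair{u^*}u=1$. Passing to an open subset, we may assume that $|\pair{M(\cdot)}u-r|\le\theta$ for some $r\in\R$. Choose a homeomorphic embedding $j:Z\to[0,\theta]$ and put
$$F(\zeta):=M(\zeta)+\bigl(r+j(\zeta)-\pair{M(\zeta)}u\bigr)u^*.$$
Since $\pair{F(\cdot)}u=r+j$, the map $F$ is a homeomorphic embedding into $(1+2\theta)\B^*$. It has the same $\osc$ as $M$, because the sequences in $\E$ are weakly null. The set $G:=(1+2\theta)^{-1}F(Z)$ is completely metrizable, hence $G_\delta$, and $\osc(\mathrm{id}_G,\cdot)\ge c/(1+2\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Suppose that the estimate fails. Choose $\varepsilon'>\varepsilon+\kappa N$ and $\gamma>0$ with
\begin{equation}\label{far}
\varepsilon't+2\gamma<\dist(x+tv,S)\le t\|v\|.
\end{equation}
Put $g_y(s):=\|y-x-sv\|-\varepsilon's$ and $p(y):=\inf_{s\ge0}g_y(s)$. As $\varepsilon'<\|v\|$, the function $p$ is finite. It is convex and $1$-Lipschitz, and $p(y+v)\le p(y)-\varepsilon'$. So its subgradients lie in $C:=\{a\in\B^*:\pair av\le-\varepsilon'\}$. The set
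$$A:=\Bigl\{y\in S:\min_{0\le s\le t}g_y(s)\le2\gamma\Bigr\}$$
is closed and contains $x$. By \eqref{far}, $A\subset x+2t\|v\|\B$ and $g_y(t)>2\gamma$ for all $y\in S$. The convexity of $g_y$ now gives $p(y)=\min_{0\le s\le t}g_y(s)$ for $y\in A$.

Apply Lemma \ref{var} with an arbitrary $\mu>0$. The values of $M$ lie in $(1+\mu)\B^*$, so we can choose $\zeta$ with $\osc(M,\zeta)\le(1+\mu)\kappa+\mu$. The point $z:=z(\zeta)$ satisfies $p(z)\le p(x)+\gamma\le\gamma$. Hence $A$ and $S$ coincide near $z$. By assumption there are $t_m\to0^+$, $(e_m)\in\E$ with $\|e_m\|\le N$, and $u_m\in\varepsilon\B$ such that $z+t_m(v+e_m+u_m)\in S$. For each neighbourhood $V$ of $\zeta$ and all large $m$, Lemma \ref{var}(ii) yields
$$0\le\sigma_{M(V)}(v+e_m+u_m)\le-\varepsilon'+\mu\|v\|+\sigma_{M(V)}(e_m)+(1+\mu)\varepsilon .$$
Taking the upper limit in $m$ and then the infimum over $V$, we get
\begin{equation}\label{last}
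\varepsilon'\le\mu\|v\|+(1+\mu)\varepsilon+\osc(M,\zeta)\sup_m\|e_m\|.
\end{equation}
For small $\mu$ this contradicts the choice of $\varepsilon'$.

If $\E$ is strongly negligible, choose $\zeta$ with $\osc(M,\zeta)=0$. Weakly null sequences are bounded, so the last term in \eqref{last} vanishes. In this case $\dist(x+tv,S)\le\varepsilon t$ holds without a common bound $N$.

\medskip
(b) The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iv) are immediate, as $\E$ contains the zero sequence. Assume (iv), let $\delta_0$ correspond to $\varepsilon/2$, and let $D\subset R\B$ with $R>0$. By (a), $\dist(x+tv,S)\le\varepsilon t/2$ for $v\in D$, $x\in S\cap(x_0+\frac{\delta_0}2\B)$ and $0<t\le\delta_0/(4R)$. This gives (iii). The last assertion follows in the same way from the preceding paragraph.

\medskip
(c) Fix $c<c_1<c_2<\kappa$ and a minimal usco $M$ from $Z$ to $\B^*$ with $\osc(M,\cdot)>c_2$. If $X$ is separable, Lemma \ref{sep} lets us take $Z$ separable and $M$ single-valued. Some $a\in M(Z)$ is nonzero, so there is $v\in X$ with
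$$-c_1<\pair av<-c.$$
By (U2), after replacing $Z$ by an open subset, these inequalities hold for all $a\in M(Z)$. Fix a complete metric $d$ on $Z$ and put $\ell(x,\zeta):=\min_{a\in M(\zeta)}\pair ax$.

For each $\zeta$ choose $(e_m)\in\E$ in $\B$ that witnesses $\osc(M,\zeta)>c_2$. This sequence has the following property.
\begin{itemize}
\item[$(*)$] Let $\ell(x,\zeta)\ge0$, let $t>0$, and let $V$ be an open neighbourhood of $\zeta$. Then for infinitely many $m$ we have $\ell(x+t(v+e_m),\cdot)\ge0$ on some nonempty open subset of $V$.
\end{itemize}
Indeed, by upper semicontinuity we may shrink $V$ so that $\pair ax>-t(c_2-c_1)$ on $M(V)$. For infinitely many $m$ the set $M(V)$ meets $\{a:\pair a{e_m}>c_2\}$, and (U2) applies.

In both constructions below, the $X$-component $x$ of each point of $S$ satisfies $\ell(x,\zeta)\ge0$ for some $\zeta$. So we can take for $\varphi$ the function $\sigma_{M(Z)}$ of this component. For tangency it is enough to find a constant $\Lambda$ with the following property: for each $z\in S$ there is $(e_m)\in\E$ in $\B$ such that, if $\varepsilon>\Lambda\|z\|$ and $t>0$ is small enough, then
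\begin{equation}\label{goal}
S\cap(z+t(v+e_m+\varepsilon\B))\ne\emptyset\quad\mbox{for infinitely many }m.
\end{equation}
One then lets $t\to0$ and passes to a subsequence of $(e_m)$.

\smallskip
\emph{The separable case.} The space $X$ is infinite-dimensional because $\kappa>0$. Take finite-dimensional subspaces $X_1\subset X_2\subset\cdots$ with dense union and $v\in X_1$, and a dense sequence $(\zeta_i)$ in $Z$. Put
$$\omega_k(x):=\dist(x,X_k),\qquad \delta_k(\zeta):=\min_{i\le k}d(\zeta,\zeta_i).$$
Let $S$ consist of those $x\in X$ for which some $\zeta\in Z$, called a witness, satisfies
$$\ell(x,\zeta)\ge0\quad\mbox{and}\quad\delta_k(\zeta)\le\omega_k(x)\ \mbox{ for all }k.$$
The point $\zeta_1$ is a witness for $0$. If $x_n\in S$ and $x_n\to x$, then $\sup_n\omega_k(x_n)\to0$ as $k\to\infty$. A sequence of witnesses is therefore totally bounded, and any of its cluster points is a witness for $x$, since $\ell$ is continuous. Thus $S$ is closed.

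Let $x\in S$ have witness $\zeta$, and let $t\in(0,1)$. The set $I:=\{k:\omega_k(x)\ge t^2\}$ is finite. For $k\in I$ choose $f_k\in\B^*$ vanishing on $X_k$ with $\pair{f_k}x=\omega_k(x)$. Apply $(*)$ to $(1+t)x$. For infinitely many $m$ we obtain an index $i$ such that $y:=(1+t)x+t(v+e_m)$ satisfies
$$\ell(y,\zeta_i)\ge0,\qquad d(\zeta_i,\zeta)<t^3/2,\qquad |\pair{f_k}{e_m}|\le t^2/2\quad(k\in I).$$
Let $Y$ be the common kernel of $M(\zeta_i)$ and of the $f_k$, $k\in I$. There is $w\in Y$ with $\|w\|\le5t^2$ and $\omega_i(y+w)\ge2t^2$. Otherwise $Y\cap5t^2\B$ would lie within distance $2t^2$ of a compact set. This is impossible, since by the Riesz lemma it contains a sequence with mutual distances at least $5t^2$.

We check that $\zeta_i$ is a witness for $y+w$. Clearly $\ell(y+w,\zeta_i)\ge0$. For $k\in I$,
$$\omega_k(y+w)\ge\pair{f_k}y\ge(1+t)\omega_k(x)-t^3/2\ge\omega_k(x)+t^3/2\ge\delta_k(\zeta_i).$$
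For $k\notin I$ with $k<i$ we have $\delta_k(\zeta_i)<2t^2\le\omega_i(y+w)\le\omega_k(y+w)$. For $k\ge i$ we have $\delta_k(\zeta_i)=0$. Consequently
\begin{equation}\label{exact}
S\cap\bigl(x+t(v+x+e_m+5t\B)\bigr)\ne\emptyset\quad\mbox{for infinitely many }m,
\end{equation}
and \eqref{goal} holds with $\Lambda=1$.

\smallskip
\emph{The general case.} Embed $(Z,d)$ isometrically in a Banach space $W$ so that $0\in Z$. The image is closed. Let $\hat X:=X\times W\times c_0$ with the maximum norm, and put
$$h_k(x,\zeta):=\max\Bigl\{0,\ \sup_{\zeta'\in Z}\bigl(-\ell(x,\zeta')-k\,d(\zeta',\zeta)\bigr)\Bigr\}.$$
The function $h_k$ is $1$-Lipschitz in $x$ and $k$-Lipschitz in $\zeta$, and $0\le h_k(x,\zeta)\le\|x\|$. As $\ell(x,\cdot)$ is bounded and lower semicontinuous, $h_k$ decreases to $\max\{0,-\ell\}$ when $k\to\infty$. The set
$$S:=\{(x,\zeta,\omega)\in X\times Z\times c_0:\ \omega_k=h_k(x,\zeta)^2\mbox{ for all }k\}$$
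is closed and contains $0$. A pair $(x,\zeta)$ comes from a point of $S$ exactly when $\ell(x,\zeta)\ge0$.

Fix such a pair and $t>0$. Choose $k_0$ with $h_{k_0}(x,\zeta)\le t/2$. Let $V$ be the open ball about $\zeta$ of radius $\min\{t^2,t/(2k_0)\}$. Then $|h_k(x,\zeta')-h_k(x,\zeta)|\le t$ for all $\zeta'\in V$ and all $k$. For $k\le k_0$ this follows from the Lipschitz bound, and for $k>k_0$ both values lie in $[0,t]$. By $(*)$, for infinitely many $m$ there is $\zeta'\in V$ with $\ell(x',\zeta')\ge0$, where $x':=x+t(v+e_m)$. Moreover,
$$|h_k(x',\zeta')^2-h_k(x,\zeta)^2|\le t(\|v\|+2)\bigl(2\|x\|+t(\|v\|+1)\bigr).$$
Hence \eqref{goal} holds with $\Lambda=2(\|v\|+2)$.
\end{proof}

We next compute the index in concrete cases. Let $\mathcal W(X)$ be the class of all weakly null sequences in $X$.

\begin{prop}\label{examples}
The following classes are strongly negligible:
\begin{enumerate}[(i)]
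\item in any Banach space, the weakly null sequences that lie in some multiple of a fixed weakly compact set containing $0$;
\item $\mathcal W(X)$, if $X$ is Asplund, or has the Schur property, or is $L^1([0,1],Y)$ with $Y$ Asplund;
\item $\mathcal W(X)$, if $X$ is a finite or countable $\ell_p$-sum of spaces from (ii), $1<p<\infty$.
\end{enumerate}
On the other hand, $\kappa(\mathcal W(C[0,1]))=1$. If $X$ contains no copy of $\ell_1$, then $\kappa(\mathcal W(X))=0$ if and only if $X$ is Asplund.
\end{prop}

\begin{proof}
In (i) and (ii) there is a bounded operator $T$ from an Asplund space to $X$ with this property: for each sequence $(e_m)$ in the class and each $\theta>0$ there is $n$ such that $e_m\in nT(\B)+\theta\B$ for large $m$. In (i) use the factorization theorem of \cite{DFJP}, by which a weakly compact set lies in the image of a ball of a reflexive space. In (ii) use, respectively, the identity, the zero operator, and the inclusion of the Asplund space $L^2([0,1],Y)$. In the last case the property holds because weakly null sequences are uniformly integrable \cite[Chapter IV]{DU}.

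Let $M$ be a minimal usco into $\B^*$, let $\zeta\in V$ and $a\in M(\zeta)$. For large $m$,
$$\sigma_{M(V)}(e_m)\le\pair a{e_m}+n\diam T^*M(V)+2\theta .$$
By (U3), applied to $T^*M$, we get $\osc(M,\cdot)=0$ on a dense $G_\delta$ set.

In (iii) let $P_n$ be the projection onto the first $n$ summands. The preceding argument, with a product of operators, applies to each class $\mathcal W(P_nX)$. So the oscillations for all these classes vanish on one dense $G_\delta$ set. Let $V$ be nonempty and open, $\theta>0$, $s:=\sup_{a\in M(V)}\|a\|$, and let $p'$ be the conjugate exponent. For some $n$ the open set $\{a:\|P_n^*a\|^{p'}>s^{p'}-\theta^{p'}\}$ meets $M(V)$. By (U2) there is a nonempty open $V'\subset V$ such that $\|a-P_n^*a\|\le\theta$ on $M(V')$. Then
$$\sigma_{M(V'')}(e)\le\sigma_{M(V'')}(P_ne)+\theta\quad\mbox{for }e\in\B,\ V''\subset V'.$$
For each $\theta$ the union of such sets $V'$ is open and dense, and Baire's theorem gives (iii).

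In $C[0,1]$ let $G$ be the set of Dirac measures. Given $s\in[0,1]$, take nonnegative functions $e_m$ of norm one, with disjoint supports and with peaks at points $s_m\to s$. They are weakly null, so $\osc(\mathrm{id}_G,\cdot)=1$ on $G$.

Finally, let $X$ be a non-Asplund space without copies of $\ell_1$. It has a separable non-Asplund subspace $Y$. There are $c>0$ and a nonempty compact subset $G$ of the dual ball of $Y$ all of whose nonempty relatively open subsets have diameter greater than $2c$ (see \cite{Ph}). For $a\in G$ choose $a_m\to a$ in $G$ and $u_m$ in the unit ball of $Y$ with $\pair{a_m-a}{u_m}>c$. By Rosenthal's theorem \cite{Ro} we may assume that $(u_m)$ is weakly Cauchy. Choose $n_m>m$ with $\pair{a_{n_m}-a}{u_m}\to0$. The sequence $e_m:=(u_{n_m}-u_m)/2$ is weakly null and shows that $\osc(\mathrm{id}_G,a)\ge c/2$. Theorem \ref{main}(c) gives a counterexample in $Y\subset X$, so $\kappa(\mathcal W(X))>0$ by Theorem \ref{main}(b).
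\end{proof}

Let $T^w_S(x)$ be the set of weak limits of sequences $(x_m-x)/t_m$ with $x_m\in S$ and $t_m\to0^+$. The Clarke tangent cone $\hat T_S(x_0)$ consists of those $v$ for which $\{v\}$ satisfies condition (iii) of Theorem \ref{main}(b).

\begin{corol}
Let $\mathcal W(X)$ be strongly negligible, let $S$ be closed, $x_0\in S$, and let $D$ be bounded. If
$$\lim_{\delta\to0^+}\ \sup\{\dist(v,T^w_S(x)):\ v\in D,\ x\in S\cap(x_0+\delta\B)\}=0,$$
then $D$ is a uniform tangent set to $S$ at $x_0$ and $D\subset\hat T_S(x_0)$. If $X$ is separable and $\kappa(\mathcal W(X))>0$, both conclusions fail for some $S$ and some singleton $D$ satisfying the displayed condition.
\end{corol}

\begin{proof}
The first assertion follows from Theorem \ref{main}(b). For the second, \eqref{exact} shows that $v+x\in T^w_S(x)$ for every $x$ in the set $S$ constructed there.
\end{proof}

The corollary applies, for instance, to $\ell_1(\Gamma)\times L^1[0,1]$ with $\Gamma$ uncountable. This space lacks the Schur property, so weak tangents need not be norm limits. It is not trustworthy either, because minus the norm of $\ell_1(\Gamma)$ has no G\^ateaux subgradient at any point. We do not know whether $\kappa(\E)=0$ always implies that $\E$ is strongly negligible.

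\section{Lagrange multiplier rule}

We equip $\tilde X:=X\times\R$ with the maximum norm and regard $\E$ as an error class in it. As in \cite{KR17,BRV}, a nonempty set is \emph{quasisolid} if its closed convex hull has an interior point relative to its closed affine hull.

\begin{lem}\label{solid}
Let $K$ be quasisolid with closed affine hull $L$. Then every set between $K$ and $L$ is quasisolid, and so is $K\cup\{k\}$ for every point $k$.
\end{lem}

\begin{proof}
The first assertion is clear, and it covers the case $k\in L$. If $k\notin L$, the affine hull of $L\cup\{k\}$ is closed. The map $(y,s)\mapsto(1-s)y+sk$ is a homeomorphism of $L\times(0,1)$ onto a relatively open subset of this hull, which gives the second assertion.
\end{proof}

In the next definition only the difference of the two displacements is prescribed. Their individual directions may vary with the base points. For $\E=\{0\}$ and $K$ a ball, this is a condition of tangential transversality type \cite{BKR1}.

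\begin{definition}
Let $A,B\subset\tilde X$ be closed and $\bar z\in A\cap B$. A set $K$ is a joint $\E$-uniform tangent set to $(A,B)$ at $\bar z$ if for every $\varepsilon>0$ there are $\delta,N>0$ with the following property. For all $k\in K$ and all $a\in A$, $b\in B$ in $\bar z+\delta\B$, there are $t_m\to0^+$, $(e_m)\in\E$ with $\|e_m\|\le N$, and points $a_m\in A$, $b_m\in B$ such that
$$\|a_m-a\|+\|b_m-b\|\le Nt_m,\qquad a_m-b_m\in a-b+t_m(k+e_m+\varepsilon\B).$$
\end{definition}

\begin{thm}\label{rule}
Let $\kappa(\E)=0$. Let $\bar x$ minimize a lower semicontinuous function $\varphi:X\to\R\cup\{+\infty\}$ on a closed set $S$, with $\varphi(\bar x)<+\infty$. Put
$$\tilde S:=S\times(-\infty,\varphi(\bar x)],\qquad\tilde R:=\epi\varphi,\qquad\bar z:=(\bar x,\varphi(\bar x)).$$
If $K$ is a quasisolid joint $\E$-uniform tangent set to $(\tilde S,\tilde R)$ at $\bar z$, then there is a nonzero pair $(\xi,\eta)\in X^*\times\{0,1\}$ such that
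$$\pair\xi w+\eta s\le0\quad\mbox{for all }(w,s)\in K.$$
\end{thm}

\begin{proof}
We may add $(0,0)$ and $(0,-1)$ to $K$. Joint tangency is preserved because points of $\tilde S$ can be moved downwards, and quasisolidity is preserved by Lemma \ref{solid}. A nonzero functional that is nonpositive on $K$ then has $\eta\ge0$ and can be normalized. By quasisolidity and the separation theorem, such a functional exists unless
$$\rho\B\subset\overline{\mathrm{co}}\,K\quad\mbox{for some }\rho>0.$$
We show that this inclusion is impossible.

Take $\delta$ and $N$ corresponding to $\varepsilon:=\rho/12$, and choose $\mu\in(0,1/18)$ with $42\mu N<\rho$. Equip $\tilde X\times\tilde X$ with the sum norm. Put $P:=\tilde S\times\tilde R$, $J(a,b):=a-b$ and $h:=(0,\mu\delta/2)\in\tilde X$. By the optimality of $\bar x$, the function $\psi(y):=\|Jy-h\|$ is positive on $P$. It equals $\mu\delta/2$ at $(\bar z,\bar z)$. Ekeland's principle gives $y_0\in P$ with $\|y_0-(\bar z,\bar z)\|\le\delta/2$ and
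$$\psi(y)+\mu\|y-y_0\|\ge\psi(y_0)\quad\mbox{for all }y\in P.$$
Put $d:=Jy_0-h$, $r:=\min\{\delta/2,\|d\|/4\}$, $A:=P\cap(y_0+r\B)$ and
$$C_0:=\{f\in\B^*:\pair fd\ge\|d\|/2\},\qquad p(y):=\sigma_{C_0}(Jy-h)+2\mu\|y-y_0\|.$$
For $y\in A$, every norming functional of $Jy-h$ lies in $C_0$. So $\sigma_{C_0}(Jy-h)=\psi(y)$, and $p(y)\ge p(y_0)+\mu\|y-y_0\|$ on $A$.

Apply Lemma \ref{var} with $C:=J^*C_0+2\mu\B^*$ and $\gamma:=\mu r/2$. All points $z(\zeta)$ lie within $r/2$ of $y_0$, so $A$ and $P$ coincide near them. Let $M_1$ be the first component of $M$; it is a minimal usco. Every element of $M(Z)$ is within $3\mu$ of a pair $(f,-f)$ with $f\in C_0$. Hence the elements of $M_1(Z)$ have norms in $(1/3,2)$, and
$$\sigma_{M(V)}(u)\le\sigma_{M_1(V)}(Ju)+6\mu\|u\|\quad\mbox{for all }u\mbox{ and }V.$$

Take any $f\in M_1(Z)$. Since $\rho\B\subset\overline{\mathrm{co}}\,K$, some $k\in K$ satisfies $\pair fk<-\rho/3$. By (U2) there is a nonempty open $Z'\subset Z$ with $\sigma_{M_1(Z')}(k)\le-\rho/3$. As $\kappa(\E)=0$, there is $\zeta\in Z'$ with $\osc(M_1,\zeta)<\mu$. Use the joint tangency of $k$ at $(a,b):=z(\zeta)$. For each neighbourhood $V\subset Z'$ of $\zeta$ and all large $m$,
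$$0\le t_m^{-1}\sigma_{M(V)}(a_m-a,\,b_m-b)\le-\rho/3+\sigma_{M_1(V)}(e_m)+2\varepsilon+6\mu N.$$
It follows that $\rho/6\le7\mu N$, which contradicts the choice of $\mu$.
\end{proof}

For $\E=\{0\}$ the first part of the next corollary gives \cite[Theorem 3.4]{BRV}.

\begin{corol}
Let $\kappa(\E)=0$, and let $\varphi$, $S$ and $\bar x$ be as in Theorem \ref{rule}. Let $D_S$ and $D_{\tilde R}$ be $\E$-uniform tangent sets to $S$ at $\bar x$ and to $\tilde R$ at $\bar z$, respectively. Put $D_{\tilde S}:=D_S\times[-1,0]$ and assume that $D_{\tilde S}-D_{\tilde R}$ is quasisolid. Then some nonzero pair $(\xi,\eta)\in X^*\times\{0,1\}$ satisfies
\begin{enumerate}[(i)]
\item $\pair\xi v\le0$ for all $v\in D_S$;
\item $\pair\xi w+\eta s\ge0$ for all $(w,s)\in D_{\tilde R}$.
\end{enumerate}
If $\kappa(\E)>0$, this statement fails for a problem with a convex Lipschitz objective in some Banach space containing $X$. If $X$ is separable, it fails in $X$ itself.
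\end{corol}

\begin{proof}
By Theorem \ref{main}(b), the sets $D_S$ and $D_{\tilde R}$ satisfy condition (iii) of that theorem. So do $D_1:=D_{\tilde S}\cup\{0\}$ for $\tilde S$ and $D_2:=D_{\tilde R}\cup\{0\}$ for $\tilde R$. Hence $K:=D_1-D_2$ is a joint $\E$-uniform tangent set. Fix $d_1\in D_{\tilde S}$ and $d_2\in D_{\tilde R}$. The set $K$ contains $(D_{\tilde S}-D_{\tilde R})\cup\{0,d_1,-d_2\}$ and lies in its linear span, so it is quasisolid by Lemma \ref{solid}. Since $K$ contains $D_S\times\{0\}$ and $-D_{\tilde R}$, Theorem \ref{rule} gives (i) and (ii).

For the converse, take $S$, $v$ and $\varphi$ from Theorem \ref{main}(c). Then $\bar x=0$ minimizes $\varphi$ on $S$. Put $D_S:=\{v\}$ and $D_{\tilde R}:=\B\cap\epi\varphi$. The latter is a uniform tangent set because $\epi\varphi$ is a convex cone. It has nonempty interior, so $D_{\tilde S}-D_{\tilde R}$ is quasisolid. Condition (ii) implies $\xi+\eta\varphi\ge0$ on the whole space. If $\eta=0$, this forces $\xi=0$. If $\eta=1$, it gives $\pair\xi v\ge c>0$, contrary to (i).
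\end{proof}

\end{document}
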